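# Quasi-Polynomial Non-Linear Filtering for High-Order Tracking Models with Gated Scalar Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract** – *Bui Quang, Musso and Le Gland showed that the error bound of the particle filter grows exponentially with $d$ when the state consists of a position and $d-1$ derivatives. We show that an exponential cost is not inherent in this problem, even with non-linear and multimodal measurements. Over $n\ge d$ time steps, the past and the future of the slightly jittered trajectory interact through only polylogarithmically many directions, up to a polynomially small error. This holds for the original prior, for a diffuse prior, and for noise-driven dynamics with poles in $[0,1]$ and zeros in $[0,1)$. Suppose that the log-likelihoods of the scalar positions vary on a scale $1/L$, and that the posterior keeps the target within known gates of half-width $R\geq 1/L$ with probability $1-\varepsilon$. A filter that merges particles then samples the whole posterior, within $2\varepsilon$ in total variation, in $\exp(\mathrm{polylog}(nLR/\varepsilon))$ arithmetic operations. For an isotropic prior on polynomial trajectories and a fixed signal-to-noise ratio, polynomially many operations and one-dimensional integrals give average error $\varepsilon$, for any memoryless sensor of the noisy position. For general moving-average dynamics the gated problem is NP-hard.*

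**Keywords:** Particle filtering, non-linear filtering, tracking, curse of dimensionality, effective dimension.

## 1 Introduction

A particle filter represents a posterior law by a weighted sample. It is the usual tool when measurements are non-linear or ambiguous. Its weakness in high dimension is well documented: the weights collapse [6], and importance sampling needs a sample size exponential in the divergence between posterior and proposal [2], [10].

Bui Quang, Musso and Le Gland [8] examined a target whose state consists of its position and $d-1$ derivatives, only the position being measured. For a linear sensor, they showed that the constant in the Monte Carlo error bound grows exponentially with $d$. They expected the same for non-linear sensors, noted that good data-dependent proposals are hard to construct, and suggested the effective dimension [9] as a possible remedy.

This leaves a basic question. Does the exponential cost belong to the algorithm, or to the tracking problem? For a linear sensor, the Kalman filter gives the answer. For an ambiguous sensor, one must thread a polynomial of degree $d-1$ through several candidate positions at each time, and there may be exponentially many modes. Arora and Khot [4] studied a closely related curve-fitting problem and gave an exponential-time algorithm.

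The known positive results do not settle the question. Tempered samplers are stable for targets of product form [7], and local particle filters require weakly interacting coordinates [14]. Tensor-train filters [19] are efficient when certain ranks are small. The closest rigorous work [15] bounds such ranks for a Gaussian density, assuming that the off-diagonal blocks of its precision matrix are compressible. One-dimensional Gibbs states can be computed in quasi-polynomial time if interactions decay faster than the inverse square of the distance and the inverse temperature is polylogarithmic [1]. Polynomial trajectories produce interactions that decay only like the inverse distance, and we allow them to be polynomially strong. We know of no earlier subexponential guarantee for the model of [8] with multimodal likelihoods.

The purpose of this paper is to give one. We keep all $d$ coordinates of the state. What turns out to be small is the number of directions through which the past of the trajectory acts on its future.

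Section 2 presents the models. Section 3 defines this effective dimension and proves that it is polylogarithmic (Theorem 1). Section 4 contains the consequences. Theorem 2 gives a quasi-polynomial filter for regular likelihoods that confine the target to gates. Theorem 3 gives a polynomial filter for an isotropic prior at fixed signal-to-noise ratio. Proposition 1 shows that some restriction on the dynamics is needed. Two estimates are proved in the appendices.

## 2 Tracking models and particle filtering

As in [8], a batch of $n\ge\max(d,2)$ measurements is available. The positions $x=(x_1,\dots,x_n)^T$ have a Gaussian prior $f=\mathcal N(\mu,K)$. The $k$th measurement has likelihood $h_k(x_k)$, so the posterior is
$$p(dx)\propto f(dx)\prod_{k=1}^n h_k(x_k).$$
We assume that it is proper. Given $x$, the rest of the state is determined or Gaussian, so it is enough to sample $x$.

With $h=\prod_k h_k$, the error bound of [8] for $N$ particles drawn from the prior is proportional to $I(f,h)/\sqrt N$, where
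$$I(f,h)=\frac{\sup h}{\int h\,df}=\sup\frac{dp}{df}.$$
We look for a computable law that can replace $f$ and bring this ratio close to 1.

Fix a sampling period $\Delta>0$. Let $H$ be the $n\times d$ matrix
$$H_{kj}=\frac{(k\Delta)^j}{j!},\qquad 1\le k\le n,\quad 0\le j<d,$$
and let $\Pi$ be the orthogonal projection onto its range. We consider three models.

**Model A** is that of [8]: $x=HX_0$, where $X_0$ has covariance $\sigma_Q^2I_d$. Thus $K=\sigma_Q^2HH^T$.

**Model B** has the same dynamics, but $X_0$ has covariance $\rho^2(H^TH)^{-1}$. Thus $K=\rho^2\Pi$. This is the covariance left by a preliminary linear sensor of variance $\rho^2$, starting from a flat prior. We allow $\rho=\infty$, which is the flat prior itself.

**Model C** has process noise. With $\mathsf S$ the backward shift and $(e_k)$ a standard white noise,
$$\prod_{i=1}^d(1-a_i\mathsf S)\,x=\sigma_W\prod_{i=1}^d(1-b_i\mathsf S)\,e,\qquad a_i\in[0,1],\quad b_i\in[0,1),\quad \sigma_W>0.$$
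If $d_0$ of the $a_i$ equal 1, the $d_0$th differences of $x$ are stationary and the $d_0$ initial values have a flat prior. This includes the integrated random walk of order $d$.

A prior that is flat along a subspace $V$ is understood as the limit of priors whose variance along $V$ tends to infinity. For a proper prior, $V=\{0\}$.

The letter $C$ denotes a constant that may change from line to line. It depends only on $\Delta$ in model A and is absolute otherwise. Costs count real arithmetic operations, elementary functions, uniform and Gaussian draws, and evaluations of the $h_k$.

## 3 The effective dimension

### 3.1 Definition

Let $\varphi_\delta$ be the $\mathcal N(0,\delta^2)$ density. Add independent $\mathcal N(0,\delta^2)$ noises to the positions, call the result $z$, and set
$$\Lambda=(I+K/\delta^2)^{-1}.$$
Then $0\le\Lambda\le I$. The density of $z$ is proportional to $\exp[-(z-\mu)^T\Lambda(z-\mu)/2\delta^2]$, and
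$$f(dx\mid z)=\mathcal N\big(z-\Lambda(z-\mu),\ \delta^2(I-\Lambda)\big).\tag{1}$$
These formulas remain valid in the flat limit, where $\Lambda$ is given by
$$v^T\Lambda v=\max_{a\perp V}\big\{2a^Tv-|a|^2-a^TKa/\delta^2\big\}.\tag{2}$$

For a matrix $X$, let $s_1(X)\ge s_2(X)\ge\cdots$ be its singular values, completed by zeros. Let $\operatorname{rank}_\tau X$ be the number of them exceeding $\tau$. This is also the least rank of a matrix within $\tau$ of $X$ in operator norm. Let $X^{(t)}$ be the block of $X$ with rows $j>t$ and columns $k\le t$. We define the *effective dimension* as
$$d_{\rm eff}(\tau)=\max_{1\le t<n}\operatorname{rank}_\tau\Lambda^{(t)}.$$

### 3.2 Relationship between the effective dimension and the state dimension

Let $D=\operatorname{diag}(1,2,\dots)$ and $[D,X]=DX-XD$. The first lemma is a version of the classical displacement-rank argument [5].

**Lemma 1.** *Let $X$ be an $n'\times n'$ matrix with $\|X\|\le1$ and $\operatorname{rank}_\tau[D,X]\le\nu$. Each $X^{(t)}$ splits into at most $J=\lfloor 1+\log_2n'\rfloor$ blocks of rows $Y$ such that*
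$$s_{m\nu+1}(Y)\le3^{-m}+\tau\qquad\text{for all }m\ge0.$$
*In particular, $X^{(t)}$ is within $J(3^{-m}+\tau)$ of a matrix of rank at most $Jm\nu$.*

*Proof.* Let $Y$ consist of the rows with $2^i\le j-t<2^{i+1}$. Put $A=\operatorname{diag}(j-t)$, $B=\operatorname{diag}(t-k)$ and $a_0=3\cdot2^{i-1}$. The map
$$\mathcal T(Z)=(a_0-A)Z(a_0+B)^{-1}$$
does not increase rank and has norm at most $1/3$. Moreover,
$$Y-\mathcal T(Y)=(AY+YB)(a_0+B)^{-1}.$$
Since $AY+YB$ is a block of $[D,X]$, the right side is within $2\tau/3$ of a matrix of rank at most $\nu$. The conclusion follows from
$$Y=\mathcal T^m(Y)+\sum_{l<m}\mathcal T^l\big(Y-\mathcal T(Y)\big).\qquad\square$$

The next lemma says that the singular values of $H$ cannot cluster at any level. It is proved in Appendix A.

**Lemma 2.** *There is an integer $\nu\le C\log(2d)$ such that $s_{i+\nu}(H)\le s_i(H)/2$ for all $i$.*

**Theorem 1.** *For all $n\ge\max(d,2)$, $\delta>0$ and $0<\tau\le1/2$,*
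$$d_{\rm eff}(\tau)\le C\log^{c}(n/\tau),$$
*where $c=4$ in model A, $c=2$ in model B and $c=6$ in model C. The bound is uniform in $d$, $\delta$, $\sigma_Q$, $\rho$, $\sigma_W$ and the $a_i,b_i$.*

*Proof.* In model B, $\Lambda=I-\theta\Pi$ with $0\le\theta\le1$. Multiplication by $k$ raises the degree of a polynomial by one, so $(I-\Pi)D\Pi$ has rank at most 1. Hence $[D,\Pi]$ has rank at most 2, which is the Christoffel–Darboux formula. Lemma 1, applied with zero tolerance, gives the claim.

For later use, note that each block of rows of $\Pi^{(t)}$ is a matrix of rank at most $2m$ plus a remainder of trace norm at most $2\sum_{l\ge m}3^{-l}$. Therefore
$$\sum_{j>2mJ}s_j(\Pi^{(t)})\le3J\,3^{-m},\qquad J=\lfloor1+\log_2n\rfloor.\tag{3}$$

In model A, put $G=(\sigma_Q/\delta)H$, so that $\Lambda=(I+GG^T)^{-1}$. For $j<d-1$, the matrix $D$ maps column $j$ of $G$ to $(j+1)/\Delta$ times column $j+1$. Thus $DG-GM$ has rank at most 1, for a weighted shift $M$ with $\|M\|\le d/\Delta$. Consequently,
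$$[D,\Lambda]=-\Lambda[D,GG^T]\Lambda=-(\Lambda G)(M-M^T)(\Lambda G)^T+(\text{rank}\le2).$$

The singular values of $\Lambda G$ are the numbers $g/(1+g^2)$, where $g$ runs over those of $G$. They are at most $1/2$, and they exceed $\tau'\in(0,1)$ only if $\tau'<g<1/\tau'$. By Lemma 2, this happens for at most $\nu(1+2\log_2(1/\tau'))$ of them. Discarding the others gives
$$\operatorname{rank}_{2d\tau'/\Delta}[D,\Lambda]\le2+\nu\big(1+2\log_2(1/\tau')\big).$$
Take $\tau'=\tau\min(\Delta,1)/(4dJ)$. The right side is then at most $C\log^2(n/\tau)$. Lemma 1 with $m=\lceil\log_3(2J/\tau)\rceil$ gives the claim.

Model C is treated in Appendix B. $\square$

## 4 Filtering in a non-linear framework

### 4.1 A particle filter with merging

We assume that centres $c_1,\dots,c_n$, a half-width $R$ and a constant $L\ge1/R$ are given. They may depend on the data. The likelihoods are positive and satisfy
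$$|\log h_k(x)-\log h_k(z)|\le L|x-z|+L^2|x-z|^2\tag{4}$$
for all real $x$ and all $z$ with $|z-c_k|\le2R$. The gates define the set
$$\mathcal G=\{x:\ |x_k-c_k|\le R\text{ for all }k\}.$$

No concavity is required. For example, let $y_k=g(x_k)+\sigma e_k$, where $e_k$ is standard Gaussian and $g$ is $\lambda$-Lipschitz with $|g(x)-x|\le A$. Then (4) holds with
$$c_k=y_k,\qquad R=A+\sigma\sqrt{2\log(2n/\varepsilon)},\qquad L=3\lambda R/\sigma^2.$$
Under any proper prior, the mean of $p(\mathcal G^c)$ over the data is the probability that the true target leaves a gate, which is at most $\varepsilon$. Condition (4) also covers mixtures $h_k(x)=\sum_j\pi_{kj}\varphi_\sigma(y_{kj}-x)$ over any number of candidate returns in the gate.

Fix $0<\varepsilon\le1/2$. For a small absolute constant $c_0$, set
$$a=\frac{c_0\varepsilon}{n},\qquad\delta=\frac aL,\qquad U=a\delta\,\mathbb Z\cap[-2R,2R],\qquad\gamma=\frac{\varepsilon\delta^2}{4Rn^2}.$$
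Write $\mathbf c=(c_1,\dots,c_n)^T$. A particle at time $t$ is a word $\xi\in U^t$, and its *message* is the vector $\Lambda^{(t)}\xi$. For $\xi\in U^{t-1}$ and $v\in U$, let
$$w_t(\xi,v)=h_t(c_t+v)\exp\Big[-\frac v{\delta^2}\Big(\tfrac12\Lambda_{tt}v+(\Lambda(\mathbf c-\mu))_t+\sum_{k<t}\Lambda_{tk}\xi_k\Big)\Big].$$
This depends on $\xi$ only through the first entry of its message.

The algorithm is given in Table 1. It is a Gaussian sum filter [3] with merging of components [16]. Its specific feature is that components are compared through their messages alone.

| Step | Operation |
|---|---|
| $t=0$ | Start with the empty word, with weight 1. |
| $t=1,\dots,n$ | For each particle $\xi$ of weight $W$ and each $v\in U$, form the child $(\xi,v)$ with weight $W\,w_t(\xi,v)$. |
| | Examine the children in turn. If the message of a child is within distance $\gamma$ of that of a retained child, add its weight to one such child. Otherwise retain it. Record all contributions. |
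| Sampling | At time $n$ the messages are empty and one particle remains. Go backwards from it, choosing at each time a contributing pair $(\xi,v)$ with probability proportional to its contribution. This yields $u\in U^n$. |
| Output | Draw $x$ from $f(dx\mid z=\mathbf c+u)$, using (1). |

Table 1: Particle filter with merging

**Theorem 2.** *In model A, B or C, let the likelihoods satisfy (4). The law $q$ of the output satisfies $q\ge e^{-\varepsilon}p$ on $\mathcal G$, and hence*
$$\|q-p\|_{TV}\le\varepsilon+p(\mathcal G^c).$$
*The number of particles and the total cost are at most*
$$\exp\big(C\log^{c+1}(nLR/\varepsilon)\big),$$
*with $c$ as in Theorem 1.*

*Proof.* We first replace each likelihood by the Gaussian sum
$$\hat h_k(x)=a\delta\sum_{v\in U}h_k(c_k+v)\,\varphi_\delta(c_k+v-x).$$
By (4), the ratio $\hat h_k(x)/h_k(x)$ is at most a Riemann sum, with step $a\delta$, of
$$r\mapsto\varphi_\delta(r)\,e^{L|r|+L^2r^2}.$$
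If $|x-c_k|\le R$, the ratio is at least a Riemann sum of
$$r\mapsto\varphi_\delta(r)\,e^{-L|r|-L^2r^2}\mathbf 1_{|r|\le R}.$$
Since $L\delta=a$ and $R\ge\delta/a$, both functions have integral $1+O(a)$ and total variation $O(1/\delta)$. Both Riemann sums are therefore $1+O(a)$. For $c_0$ small enough, $\hat h=\prod_k\hat h_k$ satisfies
$$\hat h\le e^{\varepsilon/4}h\ \text{ everywhere},\qquad\hat h\ge e^{-\varepsilon/4}h\ \text{ on }\mathcal G.\tag{5}$$
Expanding the product and using the density of $z$, we obtain, for some $Z_0>0$,
$$\hat h(x)f(dx)=Z_0\sum_{u\in U^n}w(u)\,f(dx\mid\mathbf c+u),\qquad w(u)=\prod_tw_t(u_{1:t-1},u_t).\tag{6}$$

We now bound the effect of merging. Each $u\in U^n$ determines one sequence of retained particles: $\xi_t$ is the particle that received the child $(\xi_{t-1},u_t)$. The backward pass returns $u$ with probability proportional to
$$\hat w(u)=\prod_tw_t(\xi_{t-1},u_t).$$
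Appending the same letter to two words deletes the first entry of the difference of their messages and leaves the other entries unchanged. Each merge moves a message by at most $\gamma$. By induction,
$$|\Lambda^{(t)}(\xi_t-u_{1:t})|\le t\gamma.$$
It follows that
$$|\log\hat w(u)-\log w(u)|\le\sum_{t=1}^n\frac{2R(t-1)\gamma}{\delta^2}\le\frac\varepsilon4.$$

Let $\tilde q$ be the measure (6) with $\hat w$ in place of $w$. By (5), $\tilde q\le e^{\varepsilon/2}hf$ everywhere and $\tilde q\ge e^{-\varepsilon/2}hf$ on $\mathcal G$. Normalizing gives $q\ge e^{-\varepsilon}p$ on $\mathcal G$. Thus
$$\|q-p\|_{TV}\le1-e^{-\varepsilon}p(\mathcal G)\le\varepsilon+p(\mathcal G^c).$$

It remains to count the particles. Words and messages have norm at most $2R\sqrt n$. Put
$$\tau=\frac\gamma{8R\sqrt n}=\frac{c_0^2\varepsilon^3}{32(LR)^2n^{9/2}}.$$
At each time, all messages lie within $\gamma/4$ of a subspace of dimension at most $d_{\rm eff}(\tau)$. Retained messages are more than $\gamma$ apart, so their projections onto this subspace are more than $\gamma/2$ apart. By comparison of volumes, their number is at most
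$$N=(1+1/\tau)^{d_{\rm eff}(\tau)}.$$
Theorem 1 bounds $N$ as claimed. Computing $\Lambda$ and sampling (1) have polynomial cost. The forward pass costs $O(n^2|U|N^2)$, and $|U|\le1+4LR/a^2$. $\square$

Thus the exponentially large ratio $I(f,h)=\sup dp/df$ is replaced by $\sup_{\mathcal G}dp/dq\le e^\varepsilon$. When $n$, $LR$ and $1/\varepsilon$ are polynomial in $d$, this costs $\exp(\mathrm{polylog}\,d)$ operations. The data need not come from the model.

### 4.2 Polynomial cost at fixed signal-to-noise ratio

Consider model B with $\rho<\infty$. Let $z_k=x_k+\sigma e_k$ be the linear Gaussian measurements of [8]. Suppose that they are seen only through an arbitrary memoryless channel,
$$Y_k\mid z\sim g_k(y_k\mid z_k).$$
The channel may quantize, wrap, erase or add clutter. No gate and no regularity are assumed.

Put $\beta=1+\rho^2/\sigma^2$. Even when $z$ is observed directly, a Gaussian integration gives $I(f,h)\ge\beta^{d/2}$.

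In this subsection we also count as one operation a one-dimensional integral, or a one-dimensional draw, for a density of the form $g_k(y_k\mid\cdot)\times\text{polynomial}\times\text{Gaussian}$.

**Theorem 3.** *In this setting, for $0<\varepsilon\le1/2$, one can sample a law $q(\cdot\mid y)$ with*
$$E\,\|q(\cdot\mid Y)-p(\cdot\mid Y)\|_{TV}\le\varepsilon$$
*in at most $(n^{\log^2(2\beta)}/\varepsilon)^C$ operations. The expectation is over data generated by the model. For fixed $\beta$, the cost is polynomial in $n$ and $1/\varepsilon$, uniformly in $d\le n$ and in the channels.*

The proof combines (3) with three known devices: truncation of matrix product states [18], its explicit form for Gaussian states [13], and approximation of the square root of a density [19].

*Proof.* Take $\delta=\sigma$. The vector $u=(z-\mu)/\sigma$ has precision matrix $\Lambda=I-(1-1/\beta)\Pi$, and $I/\beta\le\Lambda\le I$. Let $\psi$ be the square root of its density.

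*Expansion across a cut.* Fix $t$, and let $\Lambda_-$ and $\Lambda_+$ be the diagonal blocks of $\Lambda$ before and after the cut. Let $r_j$ be the singular values of $\Lambda_+^{-1/2}\Lambda^{(t)}\Lambda_-^{-1/2}$. The bounds on $\Lambda$ give
$$r_j\le\min\big(1-1/\beta,\ \beta s_j(\Pi^{(t)})\big).$$
After linear changes of variables on each side of the cut, $\psi$ is a product of factors $\exp[-(v^2+v'^2-2r_jvv')/4]$ and of one-variable Gaussians. Mehler's formula yields
$$\psi(u)=\sum_\alpha\lambda_\alpha\,e_{t,\alpha}(u_{1:t})\,e'_{t,\alpha}(u_{t+1:n}),\qquad\lambda_\alpha=\prod_j(1-q_j^2)^{1/2}q_j^{\alpha_j}.$$
Here $\alpha$ is a multi-index, $q_j\in[0,1)$ solves $2q_j/(1+q_j^2)=r_j$, and both families are orthonormal products of Hermite functions. Summing the geometric series gives
$$Z_t:=\sum_\alpha\lambda_\alpha=\prod_j\Big(\frac{1+r_j}{1-r_j}\Big)^{1/4}.$$
Each $\log\frac{1+r_j}{1-r_j}$ is at most $\min(\log2\beta,\,2\beta r_j)$. By (3),
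$$4\log Z_t\le2mJ\log(2\beta)+6\beta^2J3^{-m}.$$
Taking $m=\lceil2\log_3(2\beta)\rceil$ gives $\log Z_t\le C\log n\,\log^2(2\beta)$.

*Truncation.* Put $\varepsilon_1=\varepsilon/(4n)$ and $\mathcal A_t=\{\alpha:\lambda_\alpha\ge\varepsilon_1^2/Z_t\}$. Then
$$|\mathcal A_t|\le N:=\max_tZ_t^2/\varepsilon_1^2,\qquad\sum_{\alpha\notin\mathcal A_t}\lambda_\alpha^2\le\varepsilon_1^2.$$
Let $P_t$ be the orthogonal projection, in the first $t$ variables, onto the span of the $e_{t,\alpha}$ with $\alpha\in\mathcal A_t$. By telescoping, $\tilde\psi=P_1\cdots P_{n-1}\psi$ satisfies $\|\tilde\psi-\psi\|_2\le\varepsilon/4$. Applying the projections in turn gives
$$\tilde\psi(u)=A_1(u_1)\cdots A_n(u_n),$$
where
$$A_t(v)_{\alpha\alpha'}=\int e_{t-1,\alpha}(u_{1:t-1})\,e_{t,\alpha'}(u_{1:t-1},v)\,du_{1:t-1}$$
for $\alpha\in\mathcal A_{t-1}$ and $\alpha'\in\mathcal A_t$. At the two ends there is a single index, with $e_0=1$ and $e_n=\psi$.

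*Computation.* Each $\mathcal A_t$ is closed under decreasing a coordinate, so it can be listed by a search from $\alpha=0$. The generating function $\sum_\alpha e_{t,\alpha}\zeta^\alpha/\sqrt{\alpha!}$ is the exponential of a quadratic polynomial. By Gaussian integration, so is
$$\sum_{\alpha,\alpha'}A_t(v)_{\alpha\alpha'}\frac{\zeta^\alpha\zeta'^{\alpha'}}{\sqrt{\alpha!\,\alpha'!}}=e^{Q(v,\zeta,\zeta')},$$
where the sum is over all multi-indices. The identities $\partial e^Q=(\partial Q)e^Q$ express each coefficient through $O(n)$ coefficients of smaller index. All the required entries are thus obtained in $\mathrm{poly}(n,N)$ operations. Each is a Gaussian in $v$ times a polynomial of degree at most $2N$.

Write $\bar g_t(v)=g_t(y_t\mid\mu_t+\sigma v)$ and compute
$$\Gamma_0=1,\qquad\Gamma_t=\int\bar g_t(v)\,A_t(v)^T\Gamma_{t-1}A_t(v)\,dv.$$
For $t=n,\dots,1$, put $b=A_{t+1}(u_{t+1})\cdots A_n(u_n)$ and draw $u_t$ with density proportional to
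$$\bar g_t(v)\,b^TA_t(v)^T\Gamma_{t-1}A_t(v)\,b.$$
This samples exactly the posterior of $u$ under the prior $\tilde\psi^2/\|\tilde\psi\|_2^2$. Finally, draw $x$ from (1). The total cost is $\mathrm{poly}(n,N)$.

*Error.* The total variation distance between the two priors on $u$ is at most
$$\big\|\psi-\tilde\psi/\|\tilde\psi\|_2\big\|_2\le\varepsilon/2.$$
The same bound holds for the two joint laws of $(x,u,Y)$, and for the two laws of $Y$. By the triangle inequality, the mean distance between the posteriors is at most the sum of these last two distances. $\square$

### 4.3 Discussion

These results do not conflict with the lower bounds for importance sampling [6], [10]. Those bounds concern particles that are points of the state space. A particle in Table 1 stands for a Gaussian mixture, which may have exponentially many components.

Nor do the results come from discarding unimportant coordinates. In model B, all $d$ non-zero eigenvalues of $K$ are equal.

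It is natural to ask whether scalar measurements alone make the problem easy. They do not. The following reduction is in the spirit of Verdú's for multiuser detection [17].

**Proposition 1.** *Allow as prior any stationary Gaussian moving average of order less than $n$, specified by its covariance, with spectral density in $[1/2,3/2]$. Then sampling the posterior within $1/3$ in total variation is NP-hard under randomized reductions. This holds even when (4) is satisfied with $LR$ polynomial in $n$ and $p(\mathcal G^c)\to0$.*

*Proof.* Let $A$ be the adjacency matrix of a graph on $m$ vertices. Put $t_i=i+2mi^2$ and $n=t_m$. The differences $t_i-t_j$, $i\ne j$, are distinct.

Take mean zero, covariance 1 at lag 0, covariance $-m^{-4}A_{ij}$ at lag $t_i-t_j$ for $i\ne j$, and covariance 0 at all other lags. The spectral density is a trigonometric polynomial within $m^{-2}$ of 1, so the process is a moving average. Let
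$$h_{t_i}(x)=\varphi_1(x-m^3)+\varphi_1(x+m^3),$$
and let $h_k=1$ at other times. Condition (4) holds with $c_k=0$, $R=m^3$ and $L=3m^3$.

The posterior is a Gaussian mixture indexed by $\varsigma\in\{\pm1\}^m$, with weights proportional to
$$\exp\big[-\tfrac12m^6\,\varsigma^T(2I-m^{-4}A)^{-1}\varsigma\big]\ \propto\ \exp\big[\tfrac12m^2\operatorname{cut}(\varsigma)+O(m)\big].$$
Cuts that are not maximum have total probability at most $2^me^{-m^2/2+O(m)}$.

In component $\varsigma$, each coordinate has variance at most 1. Its mean is within $O(m^{3/2})$ of $m^3\varsigma_i/2$ at time $t_i$, and of 0 at other times. Hence $p(\mathcal G^c)\to0$, and the signs of the $x_{t_i}$ form a maximum cut with probability tending to 1. $\square$

## 5 Conclusion

In the tracking model of [8], the past and the future of a trajectory interact through polylogarithmically many directions, whatever the prior variance. For regular likelihoods that confine the target to gates of polynomial relative width, the whole posterior can therefore be sampled in quasi-polynomial time. The same holds with process noise when the poles and zeros are real and non-negative as in model C. For general moving averages it would imply a randomized quasi-polynomial algorithm for maximum cut. With the isotropic prior of model B and a fixed signal-to-noise ratio, the cost is polynomial.

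These are complexity results in exact arithmetic, and we make no claim of practical efficiency. Both algorithms process a batch, so on-line use requires a new run at each time. We do not know whether polynomial cost is attainable under the assumptions of Theorem 2.

## Appendix A

We prove Lemma 2. Separating singular values by a rational function is the method of [5]. Here the two relevant curves cross, which requires a different construction.

For $a\in\mathbb C^n$, write $a(z)=\sum_{k=1}^na_kz^k$. Let $T_a(\zeta)$ be the Taylor polynomial of degree $d-1$ of $a(e^{\Delta\zeta})$ at 0. Its coefficient vector is $H^Ta$. Thus $|a|$ and $|H^Ta|$ are the $L^2$ norms of $a(z)$ and $T_a(\zeta)$ on the unit circle. We construct a rational function $r$ such that multiplication by $r$ halves the ratio $|H^Ta|/|a|$ on a subspace of small codimension.

Let $0<\eta<1/2$. Split the circle $|\zeta|=1$ into the set $\Gamma_0$ of points within angle $\eta$ of $\pm i$, a left arc $\Gamma_-$ and a right arc $\Gamma_+$. Using geometric spacing towards the ends, choose $m\le C\log(1/\eta)$ points $\zeta_j\in\Gamma_-$ such that every $\zeta\in\Gamma_-$ satisfies
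$$|\zeta-\zeta_j|\le|\mathrm{Re}\,\zeta_j|/20\quad\text{for some }j.$$

Let $B$ be the finite Blaschke product with zeros $e^{\Delta\zeta_j}$. The function $b(\zeta)=B(e^{\Delta\zeta})$ maps the left half-plane into the unit disc and vanishes at the $\zeta_j$. By the Schwarz–Pick lemma,
$$|b(\zeta)|\le\min_j\Big|\frac{\zeta-\zeta_j}{\zeta+\bar\zeta_j}\Big|\le\frac1{20}\qquad\text{on }\Gamma_-.$$
Since $|b(-\bar\zeta)|=1/|b(\zeta)|$, we also have $|b|\ge20$ on $\Gamma_+$.

For $1<|\theta|<2$, put
$$r=\frac B{B^2-\theta},\qquad\tilde r(\zeta)=r(e^{\Delta\zeta}).$$
Then $|r|\ge1/3$ on $|z|=1$, and $|\tilde r|\le1/19$ on $\Gamma_-\cup\Gamma_+$.

The area average of $|b|/|b^2-\theta|$ over the annulus of values of $\theta$ is bounded uniformly in $b\in\mathbb C$. We may therefore choose $\theta$ so that $\int_{\Gamma_0}|\tilde r|\le C\eta$ and $r$ has no pole at $0$, $1$ or $\infty$. Take $\eta$ to be a small constant times $1/d$. The $d\times d$ Toeplitz matrix $\mathcal R$ with symbol $\tilde r$ then satisfies
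$$\|\mathcal R\|\le\frac1{19}+\frac d{2\pi}\int_{\Gamma_0}|\tilde r|\le\frac16.$$

Let $\mathcal F$ be the subspace of vectors $a$ satisfying two sets of conditions, with multiplicities:

- $a(z)$ vanishes at the poles of $r$;
- $T_a(\zeta)$ vanishes at the poles of $\tilde r$ in the closed unit disc.

The function $r$ has at most $2m$ poles. Each has at most $1+\Delta/\pi$ preimages in that disc. So $\mathcal F$ has codimension at most some integer $\nu\le C\log(2d)$.

For $a\in\mathcal F$, the function $\tilde a=ra$ is a polynomial of degree at most $n$ that vanishes at 0, and $|\tilde a|\ge|a|/3$. Moreover, $T_{\tilde a}$ is the Taylor polynomial of $\tilde rT_a$. This product is analytic on the closed disc, so its Taylor and Fourier coefficients agree. Hence $H^T\tilde a=\mathcal RH^Ta$, and
$$\frac{|H^T\tilde a|}{|\tilde a|}\le\frac12\,\frac{|H^Ta|}{|a|}.$$

There is a subspace of codimension at most $i-1$ on which $|H^Ta|\le s_i(H)|a|$. Intersect it with $\mathcal F$ and apply the injective map $a\mapsto\tilde a$. The image has codimension at most $i-1+\nu$, and on it the ratio is at most $s_i(H)/2$. The min-max principle completes the proof. $\square$

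## Appendix B

We prove Theorem 1 for model C. We use a standard device from rational approximation and multipole methods [11], [12].

**Lemma 3.** *Let $F$ be analytic and bounded by $M$ on and inside a contour surrounding a real interval. Suppose that the contour consists of $J$ arcs, each of length at most half its distance to the interval. For every $m$, there is a rational function of degree at most $Jm$ within $MJ2^{-m}$ of $F$ on the interval.*

*Proof.* Use Cauchy's formula. On each arc choose a point $\zeta_0$, and keep the first $m$ terms of
$$\frac1{\zeta-s}=\sum_{l\ge0}\frac{(\zeta_0-\zeta)^l}{(\zeta_0-s)^{l+1}}.$$
The remainder is at most $2^{-m}/|\zeta-s|$. $\square$

If $F$ is real on the interval, taking real parts gives a real approximant of at most twice the degree.

**Reduction.** Put $s=1-\cos\omega$ and $\ell=\log(n/\tau)$. For $a>0$,
$$|1-ae^{i\omega}|^2=2a\Big(s+\frac{(1-a)^2}{2a}\Big).$$
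So the spectral density divided by $\delta^2$ is $e^{g(s)}$, where
$$g(s)=\text{const}+\sum_j\pm\log(s+\alpha_j),\qquad\alpha_j\ge0,$$
with at most $2d$ terms. For $\mathrm{Re}\,s\ge0$ we have $|g'|\le2d/|s|$ and $|g''|\le2d/|s|^2$.

Let $w=(1+e^g)^{1/2}$. Formula (2) becomes
$$v^T\Lambda v=\max_a\Big\{2a^Tv-\frac1{2\pi}\int_{-\pi}^{\pi}|a(e^{i\omega})|^2w^2\,d\omega\Big\},$$
because the integral is finite exactly when $a\perp V$.

Replace each $\alpha_j=0$ by $\alpha>0$. These terms come from poles, so the integrals increase to their original values as $\alpha\downarrow0$. The maximizers stay in the ball $|a|\le|v|$, so the matrices $\Lambda$ converge. Singular values are continuous. It therefore suffices to prove a uniform bound when all $\alpha_j>0$. In that case $w$ is smooth.

**Two rational approximations.** Define
$$F_1(s)=s/w(s),\qquad F_2(s)=s^2g'(s)\big(1-w(s)^{-2}\big).$$
On $[0,3]$, $F_1$ is $(1+d)$-Lipschitz and $F_2$ is $Cd^2$-Lipschitz. We claim that for any fixed $b$, both can be approximated on $[0,2]$ within $(\tau/n)^b$ by rational functions of degree $O(\ell^4)$. All tolerances in the following argument are fixed powers of $\tau/n$.

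By the Lipschitz bounds, we may shift $s$ by such a tolerance $\eta$ and work on $[\eta,3]$. Apply Lemma 3 to $g-g(1)$ and to $g'$, on the boundary of
$$\{\eta/2\le|s|\le6,\ \mathrm{Re}\,s\ge0\}.$$
This contour needs $O(\ell)$ arcs, so both functions have approximants of degree $O(\ell^2)$.

Next, $1/w=\Phi\circ g$, where $\Phi(x)=(1+e^x)^{-1/2}$. The function $\Phi$ is analytic and bounded by 2 on $\{|\mathrm{Im}\,x|\le1+|\mathrm{Re}\,x|\}$. The range of $g$ on $[\eta,3]$ has length $O(d\ell)$. There are two cases.

- If this range avoids $[-C\ell,C\ell]$ for a large enough $C$, then $1/w$ is within the tolerance of 0 or of 1.
- Otherwise the range, enlarged by 1, lies in $[-x_0,x_0]$ with $x_0=O(d\ell)$. Cut the above region at $|\mathrm{Re}\,x|=2x_0$. Its boundary needs $O(\ell)$ arcs, so Lemma 3 approximates $\Phi$ with degree $O(\ell^2)$.

Since $\Phi$ is 1-Lipschitz on the real line, composition approximates $1/w$ with degree $O(\ell^4)$. Sums and products then give the claim.

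**A projection that almost commutes with $D$.** Identify $\ell^2(\mathbb Z)$ with $L^2$ of the circle. Then $D=-i\,d/d\omega$, and functions of $\omega$ act by multiplication. Let $E$ be the projection onto the times $1,\dots,n$, and $P$ the projection onto the times $k\le t$. Let $\Omega$ be the orthogonal projection onto the range of $wE$. Since $\Lambda$ is the inverse of $Ew^2E$ on the range of $E$,
$$\Lambda=w^{-1}\Omega\,w^{-1}.\tag{7}$$
We need three facts.

(i) Multiplication by $e^{\pm i\omega}$ preserves the range of $\Omega$ up to one dimension. So $[e^{\pm i\omega},\Omega]$ has rank at most 2, and $[s,\Omega]$ and $[\sin\omega,\Omega]$ have rank at most 4. Commutator rank is subadditive under products and unchanged by inversion. Factoring a rational function into factors of degree one, we see that $[r(s),\Omega]$ has rank at most $4m$ if $r$ has degree $m$ and no pole in $[0,2]$. The same holds with $P$ in place of $\Omega$.

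(ii) Let $E'$ be the projection onto $n'$ consecutive times, and let $\Theta'$ be the inverse of $E'sE'$ on its range. The least eigenvalue of this tridiagonal matrix is $1-\cos\frac\pi{n'+1}$, so $\|\Theta'\|\le2n'^2$. The operator $s\Theta'-E'=(I-E')s\Theta'$ has rank at most 2. So does $[\Theta',P]$. We write $\Theta$ for this operator when $E'=E$.

(iii) Let $\chi=(Dw)/w$, which is purely imaginary. For $a$ in the range of $E$, we have $D(wa)=wDa+\chi wa$. Hence $(I-\Omega)D\Omega=(I-\Omega)\chi\Omega$. Subtracting the adjoint gives
$$[D,\Omega]=\mathcal B(\chi),\qquad\text{where}\quad\mathcal B(\chi):=(I-\Omega)\chi\Omega+\Omega\chi(I-\Omega)=[\chi,\Omega](2\Omega-I).$$

**End of the proof.** By (7) and (ii),
$$\Lambda=E\Lambda E=\Theta F_1\Omega F_1\Theta+(\text{rank}\le4).$$
Let $E'$ be the projection onto the times $1-n_1,\dots,n+n_1$, where $n_1=\lceil64n^6/\tau\rceil$. Since $F_1$ is $(1+d)$-Lipschitz in $\omega$, Parseval's identity gives
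$$\|EF_1(I-E')\|\le\sqrt n\,(1+d)/n_1.$$
Put $\Omega'=E'\Omega E'$. Up to an operator of rank at most 4 and an error of norm at most $\tau/2$, the matrix $\Lambda$ then equals
$$\Theta\,F_1\,\Omega'\,F_1\,\Theta.\tag{8}$$

Using (iii), then (ii), then (i) to move $s$ across $\Omega$, we obtain
$$[D,\Omega']=E'\mathcal B(\chi)E'=\Theta'\,\mathcal B(s^2\chi)\,\Theta'+(\text{rank}\le20).$$
Now $s^2\chi=-\frac i2\sin\omega\,F_2(s)$, and $\|\Theta'\|$ is bounded by a fixed power of $n/\tau$. Replace $F_2$ by its rational approximant and use (i). This shows that, for every fixed $b$,
$$\operatorname{rank}_{(\tau/n)^b}[D,\Omega']=O(\ell^4).$$
The matrix $\Omega'$ is self-adjoint, has norm at most 1, and has size $n+2n_1$. By Lemma 1, it follows that $\operatorname{rank}_{(\tau/n)^b}[\Omega',P]=O(\ell^6)$ for every fixed $b$.

Likewise, the approximant of $F_1$ and fact (i) give $\operatorname{rank}_{(\tau/n)^b}[F_1,P]=O(\ell^4)$. By (ii), $[\Theta,P]$ has rank at most 2.

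Expand the commutator of (8) with $P$ by the product rule. Each of the five factors has norm at most $2n^2$. For a large absolute constant $b$, this commutator is therefore within $\tau/2$ of an operator of rank $O(\ell^6)$. Since $\Lambda^{(t)}=(I-P)[\Lambda,P]$, we conclude that $d_{\rm eff}(\tau)\le C\ell^6$. $\square$
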